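\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Bi}{\operatorname{Bi}}
\newcommand{\LA}{\left\langle}
\newcommand{\RA}{\right\rangle}
\newcommand{\eps}{\epsilon}

\title{The supersymmetric matrix model of branched polymers\\ at finite $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We solve the supersymmetric one-matrix model of Ambj\o rn, Makeenko and Zarembo at finite $N$ for every polynomial potential. All correlators of traces of powers of $B^\dagger B$ are generated by determinants of one explicit kernel. When the planar equation has a single dominant root and the integration ray is adapted to it, we prove for these correlators the full genus expansion (simple root) or a double scaling limit of generalized Airy type (multiple root). With such a ray, this covers all non-negative branching weights up to and including the critical point. For real stable potentials whose least positive root is simple, we determine exactly when the planar solution built on that root is the large $N$ limit.
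\end{abstract}

\section{Introduction}

Matrix integrals are used both as models of complicated spectra and as generating functions of graphs. In either role one wants the averaged resolvent and its connected correlators. For the Hermitian one-matrix model these are known at three levels: in the planar limit \cite{bipz}, order by order in the genus \cite{ackm}, and exactly at finite $N$ through orthogonal polynomials \cite{mehta}. The last level gives non-perturbative access to the double scaling limit \cite{dgz}.

Ambj\o rn, Makeenko and Zarembo \cite{amz} used the superfields of \cite{mp} to construct a model whose planar diagrams are branched polymers:
\begin{equation}\label{model}
Z=\int dW\,d\bar W\,e^{-\frac N\alpha\tr V(\bar WW)},\qquad
V(x)=x-\sum_{k=2}^d\frac{g_k}{k}x^k .
\end{equation}
Here $\bar WW=B^\dagger B+\bar FF$, where $B$ is a complex and $F$ a Grassmann valued $N\times N$ matrix, and the $g_k$ are the branching weights. Put $X=B^\dagger B$ and
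\begin{equation}
G(\lambda)=\frac1\lambda+\sum_{n\ge1}\frac{G_n}{\lambda^{n+1}},\qquad
G_n=\LA\frac1N\tr X^n\RA .
\end{equation}
The main result of \cite{amz}, obtained from Ward identities and large $N$ factorisation, is that at $N=\infty$
\begin{equation}\label{planar}
G(\lambda)=\frac1{\lambda-x},\qquad xV'(x)=\frac{\alpha\lambda}{\lambda-x}.
\end{equation}
In particular $G_1$ is a solution of
\begin{equation}\label{root}
cV'(c)=\alpha .
\end{equation}
We call these solutions \emph{roots}. A root of multiplicity $m\ge2$ gives the polymer exponent $\gamma=1-1/m$. The planar solution is reviewed in \cite{mak,ss}. We know of no earlier solution beyond the planar limit, and of no proof of factorisation for the convergent integral.

For positive weights the integral \eqref{model} diverges, so we first fix its meaning. We allow complex $g_k$ and $\alpha\ne0$, and write
\[
U=V/\alpha,\qquad w=e^{-NU},\qquad \phi(x)=xe^{-U(x)},\qquad S=U-\log x .
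\]
The roots are the critical points of $\phi$. A ray $L=e^{i\theta}\mathbb R_+$ is \emph{convergent} if the leading term of $U$ has positive real part on it. The model on $L$ is defined by replacing $\bar WW$ with $e^{i\theta}\bar WW$ and putting $X=e^{i\theta}B^\dagger B$. For a real stable potential one may take $\theta=0$. Generating functions are power series in $a=1/\lambda$, and asymptotic statements about them refer to each fixed coefficient.

We shall show that for every $N$, every potential and every convergent ray
\begin{equation}\label{exact}
G(\lambda)=\frac1\lambda+\int_L\frac{w(x)}{(\lambda-x)^{N+1}}
\left[\frac{(\lambda-x)^{N-1}}{w(x)}\right]_{<N}dx ,
\end{equation}
where $[\,\cdot\,]_{<N}$ is the Taylor polynomial of degree $N-1$ at $x=0$. Theorem~\ref{t:exact} gives all multi-point correlators in the same way.

The large $N$ behaviour is governed by the inverse function of $\phi$ at the origin. We call a root \emph{dominant} if it produces a singularity of this function on its circle of convergence. Suppose that there is only one dominant root. This holds for almost all complex couplings, for $g_k\ge0$ up to and including the critical point, and for the standard multi-critical potentials. There are then rays \emph{adapted} to the root, in a sense defined in section 3. On such a ray we prove eq.~\eqref{planar} with all its higher genus corrections if the root is simple (Theorem~\ref{t:genus}), and we find the double scaling limit if it is multiple (Theorem~\ref{t:dsl}). Some hypothesis is needed: there are real stable potentials for which the model has no large $N$ limit (Theorem~\ref{t:sharp}).

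Several of our tools are known. Trading Grassmann integrals for invariant differential operators is familiar in the supersymmetry method \cite{ksg}. It leads here to a polynomial ensemble, a special biorthogonal ensemble \cite{bor}, whose density need not be positive. Determinantal formulas for ratios of characteristic polynomials were derived from Giambelli compatibility in \cite{bos} and extended to polynomial ensembles in \cite{asw}. For the resulting sums over cycles see \cite{be}. Explicit kernels are known for ensembles of derivative type, built from the functions $\partial^kw$ (see \cite{cz} and references there), whereas ours is built from $\partial^N(x^kw)$. Steepest descent with crossing contours is a standard method \cite{ok}, and generalized Airy integrals occur in the work of Br\'ezin and Hikami \cite{bh}. What is new is the reduction of \eqref{model} to such an ensemble, its kernel for arbitrary $V$, and the asymptotic theorems for this model.

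Section 2 contains the exact solution. Section 3 constructs the integration contours. In section 4 we derive the genus expansion, and in section 5 we find the range of validity of the planar solution for real potentials. Section 6 treats the critical points, and section 7 is a short discussion.

\section{Fermion integration and exact correlators}

It is enough to treat $L=\mathbb R_+$, since the general case follows on replacing $U(x)$ by $U(e^{i\theta}x)$. Let $\mathcal W(X)=e^{-N\tr U(X)}$. Taylor's formula gives
\[
\mathcal W(X+\bar FF)=\exp\Big(\sum_{i,j,k}\bar F_{ik}F_{kj}\frac{\partial}{\partial X_{ij}}\Big)\mathcal W(X).
\]
For each $k$ the Berezin integral is Gaussian. The integral over $F,\bar F$ is therefore $\pm(\det\partial_X)^N\mathcal W(X)$.

Let $\Delta(t)=\prod_{i<j}(t_j-t_i)$. Harish-Chandra's formula \cite{hc} states that, for a conjugation invariant polynomial $p$ and an invariant smooth function $\mathcal W$ on Hermitian matrices,
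\[
(p(\partial_X)\mathcal W)(\operatorname{diag}t)
=\Delta(t)^{-1}\,p(\operatorname{diag}\partial_t)\big[\Delta(t)\,\mathcal W(\operatorname{diag}t)\big].
\]
The flat measure on $B$ induces a multiple of $\Delta(t)^2dt$ on the eigenvalues $t_i>0$ of $X$. Up to a non-zero factor depending only on $N$, their joint density is thus
\begin{equation}\label{density}
\Delta(t)\,\det\big[(-\partial_{t_i})^N\big(t_i^{\,j-1}w(t_i)\big)\big]_{i,j=1}^N .
\end{equation}

If $f$ is a polynomial and $q$ is a polynomial times $w$, integration by parts gives
\begin{equation}\label{parts}
\int_0^\infty f\,(-\partial)^Nq\,dt
=\sum_{k=0}^{N-1}f^{(k)}(0)\,\big((-\partial)^{N-1-k}q\big)(0)+\int_0^\infty f^{(N)}q\,dt .
\end{equation}
Take $f=t^k$ and $q=t^jw$ with $0\le j,k<N$. The result is $0$ for $j+k>N-1$ and $(-1)^jj!\,k!$ for $j+k=N-1$. The integral of \eqref{density} is $N!$ times the determinant of these numbers. Hence $Z$ is non-zero and independent of the potential, in agreement with \cite{amz}.

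The same identity allows us to biorthogonalise explicitly. Put
\[
q_s(t)=\frac{w(t)}{(N-1)!}\left[\frac{(s-t)^{N-1}}{w(t)}\right]_{<N},\qquad
(-\partial_t)^Nq_s(t)=\sum_{k=0}^{N-1}s^k\rho_k(t).
\]
Since $q_s(t)=(s-t)^{N-1}/(N-1)!+O(t^N)$, eq.~\eqref{parts} becomes
\begin{equation}\label{proj}
(\Pi f)(s):=\sum_{k=0}^{N-1}s^k\int_0^\infty f\rho_k\,dt=[f]_{<N}(s)+\int_0^\infty f^{(N)}q_s\,dt .
\end{equation}
In particular $\int t^l\rho_k\,dt=\delta_{kl}$ for $l<N$. The $\rho_k$ are linear combinations of the functions in \eqref{density}. Consequently the average of a symmetric polynomial in the $t_i$ is its integral against $\Delta(t)\prod_k\rho_{k-1}(t_k)$.

Given polynomials $f_1,\dots,f_n$, consider the determinant of size $N+n$ with rows
\[
\big(1,r,\dots,r^{N-1},f_1(r),\dots,f_n(r)\big),\qquad r=t_1,\dots,t_N,s_1,\dots,s_n .
\]
By column operations it equals $\Delta(t)\det[(f_i-I_tf_i)(s_j)]$, where $I_t$ is Lagrange interpolation at $t_1,\dots,t_N$. Now integrate row $k$ against $\rho_{k-1}(t_k)$ for each $k\le N$. The upper left block becomes the unit matrix, and the upper right block consists of the coefficients of the $\Pi f_i$. Taking the Schur complement, we find
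\begin{equation}\label{interp}
\LA\det[(f_i-I_tf_i)(s_j)]\RA=\det[(f_i-\Pi f_i)(s_j)] .
\end{equation}

We apply this, coefficient by coefficient, to $f_i(r)=1/(1-a_ir)$ and $s_j=1/b_j$. Define $D(a)=\det(1-aX)$ and
\begin{equation}\label{H}
H(a,b)=\int_L\frac{w(x)}{(1-ax)^{N+1}}\left[\frac{(1-bx)^{N-1}}{w(x)}\right]_{<N}dx,
\qquad K(a,b)=\frac1{a-b}+NH(a,b).
\end{equation}
For $f=1/(1-ar)$ and $s=1/b$ one has
\[
(f-I_tf)(s)=\frac1{1-as}\prod_{k=1}^N\frac{a(s-t_k)}{1-at_k}
=-b\Big(\frac ab\Big)^N\frac{1}{a-b}\,\frac{D(b)}{D(a)},
\]
while eq.~\eqref{proj} gives $(f-\Pi f)(s)=-b(a/b)^NK(a,b)$. The prefactors cancel in \eqref{interp}, and we have proved the following.

\begin{theorem}\label{t:exact}
For every polynomial potential, every convergent ray and all $N,n\ge1$,
\begin{equation}\label{det}
\LA\prod_{i=1}^n\frac{D(b_i)}{D(a_i)}\RA
=\frac{\det[K(a_i,b_j)]_{i,j=1}^n}{\det[1/(a_i-b_j)]_{i,j=1}^n}
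\end{equation}
as power series in the $a_i$ and $b_i$.
\end{theorem}

For $\alpha>0$ the derivation also applies order by order in the $g_k$, because each coefficient of $w$ is a polynomial times $e^{-Nx/\alpha}$. So eq.~\eqref{det} holds for the Feynman expansion as well.

To extract the connected correlators
\[
C_n(a_1,\dots,a_n)=\LA\prod_{i=1}^n\tr\frac X{1-a_iX}\RA_{\rm conn},
\]
put $b_j=a_j-e_j$, multiply column $j$ of both determinants by $e_j$, and work modulo $e_j^2$. The Cauchy determinant becomes $\prod_{i<j}(1+e_ie_j/(a_i-a_j)^2)$. The coefficient of $e_1\cdots e_n$ in the logarithm of \eqref{det} gives $C_1(a)=NH(a,a)$, which is eq.~\eqref{exact}. For $n\ge2$ it gives
\begin{equation}\label{cycles}
C_n=(-1)^{n-1}\sum_{n\text{-cycles }\pi}\ \prod_{i=1}^nK(a_i,a_{\pi(i)})-\frac{\delta_{n2}}{(a_1-a_2)^2}.
\end{equation}
The poles in these formulas cancel for any holomorphic $H$. Indeed, $\prod_{i,j}(a_i-b_j)\det[K(a_i,b_j)]$ is antisymmetric in the $a_i$ and in the $b_j$, hence divisible by $\Delta(a)\Delta(b)$. Thus each Taylor coefficient of \eqref{cycles} is a fixed polynomial in the Taylor coefficients of $NH$.

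For asymptotics we use the identity
\begin{equation}\label{res}
w(x)\,[f/w]_{<N}(x)=\operatorname*{Res}_{y=0}\ \frac{\phi(x)^N}{\phi(y)^N}\,\frac{f(y)}{x-y}.
\end{equation}
Let $\Gamma$ be a path from $0$ which eventually coincides with $L$. Let $\Sigma$ be a positively oriented Jordan curve around $0$, which $\Gamma$ meets only once, crossing it at non-zero angles at a point $p$. For $x$ inside $\Sigma$ the pole at $y=x$ has residue $-f(x)$. Hence
\begin{equation}\label{double}
\begin{split}
H(a,b)&=\int_0^p\frac{(1-bx)^{N-1}}{(1-ax)^{N+1}}\,dx+J(a,b),\\
J(a,b)&=\int_\Gamma dx\oint_\Sigma\frac{dy}{2\pi i}\,
\frac{\phi(x)^N}{\phi(y)^N}\,\frac{(1-by)^{N-1}}{(1-ax)^{N+1}}\,\frac1{x-y}.
\end{split}
\end{equation}
The singularity at $x=y=p$ is integrable. The single integral is elementary, and we obtain
\begin{equation}\label{KJ}
H(a,a)=\frac p{1-ap}+J(a,a),\qquad
K(a,b)=\frac1{a-b}\Big(\frac{1-bp}{1-ap}\Big)^N+NJ(a,b).
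\end{equation}

\section{Dominant roots and integration contours}

Let $\psi(t)=\sum_{k\ge1}\psi_kt^k$ be the inverse of $\phi$ at the origin. Let $R$ be its radius of convergence and $\Omega=\psi(\{|t|<R\})$.

We have $t\psi'(t)=-1/S'(\psi(t))$, and $|S'|$ is bounded away from zero outside a large disc. Integration along radii gives $|\psi(t)|\le M(1+\log^+|t|)$ for some constant $M$. By Liouville's theorem $R<\infty$, and so $\psi$ is bounded. The cluster set of $\psi$ at a boundary point $t_0$ is connected and lies in the discrete set $\phi^{-1}(t_0)$. Therefore $\psi$ extends continuously to the closed disc, with $\phi(\psi(t))=t$. In particular $\Omega$ is the component of $\{|\phi|<R\}$ containing $0$, and it contains no root.

If $\psi(t_0)$ is not a root, $\psi$ is analytic at $t_0$. If it is a root of multiplicity $m$, then $\psi$ is a convergent series in $(1-t/t_0)^{1/(m+1)}$ with non-zero linear term. The \emph{dominant} roots are thus the roots on $\partial\Omega$. There is always at least one, and distinct dominant roots have distinct values of $\phi$.

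Suppose now that $c$ is the only dominant root, and let $m\ge1$ be its multiplicity. Define a local coordinate $z$ and a constant $\ell\ne0$ by
\begin{equation}\label{local}
S(x)=S(c)+\frac{z^{m+1}}{m+1},\qquad x=c-\ell z+O(z^2),
\end{equation}
with the branch for which $\Omega$ is locally the sector $|\arg z|<\pi/(2m+2)$.

The function $\psi$ continues to a slightly larger disc, slit radially from $\phi(c)$. We take for $\Sigma$ the image of the boundary of this slit disc. The two sides of the slit go to the rays $\arg z=\pm\pi/(m+1)$, and $\phi\circ\psi$ is the identity, so $\Sigma$ is a Jordan curve. It arrives at $c$ along the upper ray and leaves along the lower one, and
\[
|\phi|>R\quad\text{on }\Sigma\setminus\{c\}.
\]

Let $1\le\nu\le m$. We say that a convergent ray $L$ has \emph{type} $\nu$ if there is a piecewise smooth path $\Gamma$ which
\begin{itemize}
\item starts as $\psi([0,\phi(c)])$, and so arrives at $c$ along $z>0$;
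\item leaves $c$ along $\arg z=2\pi\nu/(m+1)$ and satisfies $|\phi|<R$ from then on;
\item eventually coincides with $L$.
\end{itemize}
Such a path meets $\Sigma$ only at $c$. A ray of some type is called \emph{adapted}.

Every type occurs. Leave $c$ in the prescribed direction and follow a curve on which $\phi/\phi(c)$ is positive and decreases to $0$, choosing any outgoing branch if another root is met. The lower bound on $|S'|$ prevents escape to infinity at a non-zero value of $\phi$. The curve stays outside $\Sigma$, where $\phi$ has no zero, so it tends to infinity with $\re U\to+\infty$. It is then confined to a sector, and $\im U=\arg x+\text{const}$ is bounded. Thus $\arg x$ tends to a direction in which the leading term of $U$ is positive. Replacing the far end of the curve by a short arc and a ray gives $\Gamma$.

For almost all complex couplings there is only one dominant root, and it is simple. Indeed, the roots are generically simple, and for two simple roots the derivative of $S(c)-S(c')$ with respect to the linear coefficient of $U$ is $c-c'\ne0$. So $|\phi(c)|=|\phi(c')|$ only on a null set. The real families of most interest are covered by the next statement.

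\begin{proposition}\label{p:examples}
The least positive root $c$ is the only dominant root in each of the following cases:
\begin{enumerate}
\item[(i)] $g_k\ge0$, not all zero, and $0<\alpha\le\alpha_c=\max_{x>0}xV'(x)$;
\item[(ii)] $g_k\le0$ and $\alpha>0$;
\item[(iii)] $xV'(x)=(1-(1-x)^m)/m$ with $m\ge2$, and $0<\alpha\le\alpha_c=1/m$.
\end{enumerate}
It is simple except at $\alpha=\alpha_c$, where its multiplicity is $2$ in case (i) and $m$ in case (iii). The ray $\mathbb R_+$ is adapted in case (ii), and in case (iii) for odd $m$.
\end{proposition}

\begin{proof}
It suffices to find a Jordan curve around $0$ and through $c$ on which $|\phi|>\phi(c)$ except at $c$. By Rouch\'e's theorem each $t$ with $|t|<\phi(c)$ then has exactly one preimage inside the curve, and this preimage is $\psi(t)$. Since $\phi$ increases on $[0,c]$, it follows that $R=\phi(c)$ and that $c$ is dominant. Another dominant root would lie strictly inside the curve, and some values with $|t|<R$ would have two preimages near it.

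In cases (i) and (ii) we use the circle $|x|=c$, on which
\[
\re V(ce^{i\tau})-V(c)=-c(1-\cos\tau)+\sum_k\frac{g_k}kc^k(1-\cos k\tau).
\]
For $0<\tau<2\pi$ this is clearly negative in case (ii). In case (i) it is negative because $1-\cos k\tau<k^2(1-\cos\tau)$ and $c-\sum_kkg_kc^k=c\,(xV')'(c)\ge0$.

In case (iii) there is only one root when $\alpha=\alpha_c$. Otherwise put $\xi=1-x$ and $\rho=(1-m\alpha)^{1/m}\in(0,1)$, so that $c=1-\rho$. On the curve $\xi=(\rho^m+i\tau)^{1/m}$, $\tau\in\mathbb R$,
\[
m\alpha\,dS=\frac{\xi^m-\rho^m}{1-\xi}\,d\xi=-\frac{\tau\,d\tau}{m(\xi^{m-1}-\xi^m)}.
\]
Concavity of $\log\cos$ gives $\re\xi^{m-1}\ge(\re\xi^m)^{1-1/m}=\rho^{m-1}>\re\xi^m$. So $\re S$ decreases strictly with $|\tau|$. We close the curve by a large circular arc in the sector $|\arg\xi|\le\pi/(2m)$. There $\re S\to-\infty$, because $mV=\sum_{k=1}^m(1-\xi^k)/k$.

The multiplicities follow from the strict concavity of $xV'$ in (i), from $(xV')'>0$ in (ii), and by inspection in (iii). In the cases of the last assertion, $\mathbb R_+$ is convergent and $c$ is the only positive root, so one can take $\Gamma=\mathbb R_+$.
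\end{proof}

\section{Large $N$ limit and genus expansion}

In this section $c$ is the only dominant root, it is simple, and $L$ is adapted. For small $a$ put $S_a(x)=S(x)+\log(1-ax)$. Its critical point near $c$ is the solution $x(a)$ of
\begin{equation}\label{saddle}
xV'(x)(1-ax)=\alpha,\qquad x(0)=c .
\end{equation}
This is the second equation in \eqref{planar}. Define $\chi_a$ and $Y_a$, holomorphic in $(a,z)$ near zero, by
\[
S_a(\chi_a(z))=S_a(x(a))+\frac{z^2}2,\qquad \chi_a(0)=x(a),\qquad \chi_0'(0)=-\ell,\qquad
Y_a=\frac{\chi_a}{1-a\chi_a}.
\]
Differentiating $S_a'(x(a))=0$ gives
\begin{equation}\label{xprime}
x'(a)=\frac{1}{(1-ax(a))^2S_a''(x(a))}=\frac{\chi_a'(0)^2}{(1-ax(a))^2}\ne0 .
\end{equation}

\paragraph{Truncation.}
Stop $\Gamma$ at a fixed point beyond $c$. Let $H^0$, $J^0$, $K^0$ and $C_n^0$ be given by the formulas of section 2 with this compact path. They are defined in a polydisc independent of $N$, in which $H^0$ and $C_n^0$ are holomorphic.

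On the discarded part of $\Gamma$ the ratio $|\phi|/R$ is bounded by a constant less than one and decays exponentially, and the distance to $\Sigma$ is positive. By eq.~\eqref{double}, each Taylor coefficient of $H-H^0$ is exponentially small in $N$, and each coefficient of $H^0$ grows at most like a power of $N$. By the remark after eq.~\eqref{cycles}, the coefficients of $C_n-C_n^0$ are exponentially small too.

Fix a small $r>0$. Replace the arcs $\chi_0([-r,r])\subset\Gamma$ and $\chi_0(i[-r,r])\subset\Sigma$ by $\chi_a([-r,r])$ and $\chi_b(i[-r,r])$, joined to the rest by short segments. For small $a,b$ the contours still cross once, transversally. Outside these arcs, $\re[S_a(x)-S_a(x(a))]$ and $\re[S_b(x(b))-S_b(y)]$ have a fixed positive lower bound. We may therefore restrict $J^0$ to $x=\chi_a(u)$, $y=\chi_b(v)$ with $u$ real and $v$ imaginary. Reversing both orientations, we let $u$ and $\im v$ increase.

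\paragraph{The one-point function.}
For $a=b$ the crossing point is $p=x(a)$, and the first term of $H^0(a,a)$ in \eqref{KJ} is $Y_a(0)$. Put $\xi=u-v$, so that $\bar\xi=u+v$. Up to an exponentially small error,
\[
J^0(a,a)=\int_{|\xi|<r}\frac{d^2\xi}{2\pi}\,e^{-N|\xi|^2/2}\,\frac{A_a(u,v)}{\xi},\qquad
A_a(u,v)=\frac{(u-v)Y_a'(u)Y_a'(v)}{Y_a(u)-Y_a(v)} .
\]
The function $A_a$ is holomorphic and symmetric in $(u,v)$. Its Taylor series therefore contains only monomials $\xi^k\bar\xi^{\,l}$ with $k$ even. The angular integral vanishes unless $l=k-1$, and for $k=2h$ the radial integral is $2^{2h-1}(2h-1)!\,N^{-2h}$ up to an exponentially small error. A remainder $O(|\xi|^k)$ contributes $O(N^{-(k+1)/2})$. This gives an expansion in $N^{-2}$, uniform in small $a$, with the coefficients \eqref{onepoint} below.

\paragraph{The multi-point functions.}
Let $|a-b|$ be bounded below. By \eqref{xprime}, so is $|x(a)-x(b)|$, and the crossing point stays away from $u=v=0$. Its neighbourhood and the first term of $K^0$ in \eqref{KJ} are then exponentially smaller than the contribution of $u=v=0$. Laplace's method gives the uniform asymptotic expansion
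\[
K^0(a,b)\sim e^{N[S_b(x(b))-S_a(x(a))]}\,\widehat K(a,b),
\]
where $\widehat K$ is the series in $1/N$
\begin{equation}\label{Khat}
\widehat K(a,b)=\exp\Big(\frac{\partial_u^2-\partial_v^2}{2N}\Big)
\frac{\chi_a'(u)\,\chi_b'(v)}{(1-a\chi_a(u))(1-b\chi_b(v))(\chi_a(u)-\chi_b(v))}\bigg|_{u=v=0}.
\end{equation}
The exponential factors cancel around each cycle in \eqref{cycles}. We apply Cauchy's formula to $C_n^0$ on a small torus with $|a_1|<\dots<|a_n|$. This shows that every Taylor coefficient of $C_n$, $n\ge2$, has an asymptotic expansion $\sum_{k\ge0}\gamma_kN^{-k}$, obtained by inserting $\widehat K$ in \eqref{cycles}.

\paragraph{Identification with the genus.}
It remains to show that $\gamma_k=0$ unless $k=2h+n-2$ with an integer $h\ge0$. Let $\mathcal M$ be the set of pairs $(U,c)$ with $\deg U\le d$, $U(0)=0$ and $c$ any simple root. It is a connected complex manifold: it is parametrised by $c\neq0$ and the non-linear coefficients of $U$, with the hypersurface $S''(c)=0$ removed. Eq.~\eqref{Khat} makes sense on all of $\mathcal M$ and does not depend on the sign of $z$. So the Cauchy integrals $\gamma_k$ are holomorphic functions on $\mathcal M$.

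Fix $\alpha>0$ and take the truncated contours of the Gaussian potential $U=x/\alpha$. They are compact, so the preceding analysis of $C_n^0$ is uniform for $(g_2,\dots,g_d)$ in a small polydisc. We may therefore expand it in the couplings. By the truncation estimate, each Taylor coefficient in the couplings differs from the corresponding coefficient of the Feynman expansion by an exponentially small amount.

In a Feynman diagram an interaction vertex carries a factor $N$ and a propagator carries $1/N$. An index loop carries $N$, or $0$ if its bosonic and fermionic contributions cancel. By Euler's formula a connected diagram of genus $h$ with $n$ external traces is proportional to $N^{2-2h-n}$ \cite{th}. The other $\gamma_k$ thus vanish for $\alpha>0$ and small couplings, and by analytic continuation on all of $\mathcal M$. This completes the proof of the following result.

\begin{theorem}\label{t:genus}
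Suppose that there is only one dominant root, that it is simple, and that the ray is adapted. Then for all $n\ge1$ and $h_0\ge0$, coefficient by coefficient,
\[
C_n=\sum_{h=0}^{h_0}N^{2-2h-n}C_{h,n}+O(N^{-2h_0-n}).
\]
Here $C_{0,1}(a)=x(a)/(1-ax(a))$, and for $h\ge1$
\begin{equation}\label{onepoint}
C_{h,1}(a)=\frac{(\partial_u-\partial_v)^{2h}(\partial_u+\partial_v)^{2h-1}}{4^h\,(2h)!}\,
\frac{(u-v)Y_a'(u)Y_a'(v)}{Y_a(u)-Y_a(v)}\bigg|_{u=v=0}.
\end{equation}
For $n\ge2$ the $C_{h,n}$ are given by eq.~\eqref{cycles} with $K$ replaced by \eqref{Khat}. They are analytic continuations of the sums of Feynman diagrams of genus $h$.
\end{theorem}

The term $C_{0,1}$ is the planar solution \eqref{planar}, and factorisation follows from $C_n=O(N^{2-n})$. The simplest further terms are
\[
C_{0,2}(a,b)=\frac{x'(a)x'(b)}{(x(a)-x(b))^2}-\frac1{(a-b)^2}
\]
and, with $s_k=S^{(k)}(c)$,
\[
G_1=c+\frac1{N^2}\Big(-\frac{s_5}{24s_2^3}+\frac{s_3s_4}{6s_2^4}-\frac{s_3^3}{8s_2^5}\Big)+O(N^{-4}).
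\]

\section{Range of validity of the planar solution}

Whether the planar solution holds can be read off from the single observable
\[
\sigma_N=\LA\frac1N\tr X^2-\Big(\frac1N\tr X\Big)^2\RA .
\]
Expansion of eq.~\eqref{det} with $n=1$ gives, at $a=b=0$,
\[
2N\partial_aH=\LA\tr X^2+(\tr X)^2\RA,\qquad 2N\partial_bH=\LA\tr X^2-(\tr X)^2\RA .
\]
For $N\ge2$ the combination $\partial_aH/(N+1)+\partial_bH/(N-1)$ therefore equals $N\sigma_N/(N^2-1)$. In the representation \eqref{res} this combination produces a factor $x-y$, which cancels the denominator. Lagrange inversion gives $\operatorname{Res}_{0}\phi^{-N}=N\psi_N$. Hence
\begin{equation}\label{product}
\sigma_N=(N^2-1)\,\psi_N\int_L\phi(x)^N\,dx .
\end{equation}

\begin{theorem}\label{t:sharp}
Let $U$ be real with positive leading coefficient, let $L=\mathbb R_+$, and put $\Phi=\max_{x>0}\phi(x)$. Then
\begin{equation}\label{growth}
\limsup_{N\to\infty}|\sigma_N|^{1/N}=\Phi/R\ge1 .
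\end{equation}
If the least positive root $c$ is simple, the following are equivalent:
\begin{enumerate}
\item[(a)] $c$ is the only dominant root and the only point of $\mathbb R_+$ where $\phi=\Phi$;
\item[(b)] every $\LA\prod_iN^{-1}\tr X^{k_i}\RA$ converges to the product of the moments given by eq.~\eqref{planar} with $x=c$ at $\lambda=\infty$;
\item[(c)] $\sigma_N\to1/S''(c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\phi$ increases on $[0,c]$ and $\phi'(c)=0$, we have $R\le\phi(c)\le\Phi$. Eq.~\eqref{growth} follows from \eqref{product}, the Cauchy--Hadamard formula and $(\int\phi^N)^{1/N}\to\Phi$.

Under (a) we can take $\Gamma=\mathbb R_+$, and Theorem~\ref{t:genus} gives (b). The planar value of $G_2-G_1^2$ is $x'(0)=1/S''(c)$, so (b) implies (c).

Assume (c). Then $R=\phi(c)=\Phi$ by \eqref{growth}, so $c$ is dominant and is a maximum point. Laplace's method gives
\begin{equation}\label{lap}
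\liminf_{N\to\infty}N^{1/2}R^{-N}\int_0^\infty\phi^Ndx\ge\sqrt{2\pi/S''(c)},
\end{equation}
with strict inequality if there is a second maximum point.

By singularity analysis \cite[ch.~VI]{fs}, the contributions of finitely many algebraic singularities on the circle of convergence add, and a leading singular term $(1-t/t_0)^\mu$, $0<\mu<1$, contributes $t_0^{-N}N^{-1-\mu}(1+o(1))/\Gamma(-\mu)$ to the $N$th coefficient. Summing over the dominant roots $c'$, with multiplicities $m'$, we get
\[
N^{3/2}R^N\psi_N=\sum_{c'}\big(A_{c'}+o(1)\big)\Big(\frac R{\phi(c')}\Big)^NN^{\frac12-\frac1{m'+1}} .
\]
Here all $A_{c'}\ne0$, and $A_c=(2\pi S''(c))^{-1/2}$. The phases $R/\phi(c')$ are distinct. For the terms with the largest $m'$, the Ces\`aro mean of $|\sum A_{c'}(R/\phi(c'))^N|^2$ is therefore $\sum|A_{c'}|^2$. It follows that $\limsup N^{3/2}R^N|\psi_N|\ge A_c$, with strict inequality if there is a second dominant root. Together with \eqref{product} and \eqref{lap}, this gives $\limsup|\sigma_N|>1/S''(c)$ unless (a) holds.
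\end{proof}

Both inequalities in $R\le\phi(c)\le\Phi$ can be strict, and then $\sigma_N$ grows exponentially along a subsequence. For the second one, fix $\alpha,g_2>0$ with $4\alpha g_2<1$ and stabilise the potential by $g_3<0$. As $g_3\to0$ the value $\phi(c)$ stays bounded while $\Phi\to\infty$.

For the first one, take
\[
V(x)=x-\tfrac12x^2+\tfrac19x^3,\qquad \tfrac13<\alpha\le\tfrac38,\qquad \rho=(3\alpha-1)^{1/3}\le\tfrac12 .
\]
The only positive root is $c=1+\rho$, and it is simple. On the segment $x=1-re^{i\pi/3}$, $0\le r\le\rho$,
\[
3\alpha\,\frac{d}{dr}\re S=\frac{(\rho^3-r^3)(\frac12-r)}{|x|^2}\ge0 .
\]
So $[0,1]$ and this segment join the origin to the complex root $1-\rho e^{i\pi/3}$ inside $\{|\phi|<\phi(c)\}$. Since $\Omega$ contains no root, $R<\phi(c)$. In this example the potential is increasing on $\mathbb R_+$ and the integral converges, but there is no large $N$ limit.

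\section{Critical behaviour and double scaling limit}

Now let $U$ have degree $d$ and a single dominant root $c$ of multiplicity $m\ge2$, and let $L$ have type $\nu$. With $\ell$ as in \eqref{local}, put
\[
\eps=\ell N^{-1/(m+1)},\qquad \widehat X=\frac{X-c}{N\eps}.
\]
We approach $U$ through polynomials $U_N$ of degree $d$ with $U_N(0)=0$. Writing $E_N(x)=(U_N-U)(x)-(U_N-U)(c)$, we assume that, coefficient by coefficient,
\begin{equation}\label{window}
U_N\to U,\qquad NE_N(c-\eps u)\to Q(u).
\end{equation}
Then $\deg Q\le m$ and $Q(0)=0$. Every such $Q$ occurs, as one sees by taking $E_N(x)=N^{-1}Q((c-x)/\eps)$. We put $P(u)=u^{m+1}/(m+1)+Q(u)$.

Apply eq.~\eqref{KJ} to $U_N$, using the contours $\Gamma,\Sigma$ of $U$, so that $p=c$. Substitute
\[
x=c-\eps u,\qquad y=c-\eps v,\qquad \zeta=\frac{N\eps a}{1-ac},\qquad \eta=\frac{N\eps b}{1-bc}.
\]
Then $D(a)=(1-ac)^N\det(1-\zeta\widehat X)$ and $a-b=(1-ac)(1-bc)(\zeta-\eta)/(N\eps)$. Without approximation,
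\[
K(a,b)=N\eps\,\frac{(1-bc)^{N-1}}{(1-ac)^{N+1}}\Big[\frac1{\zeta-\eta}+\mathcal H_N(\zeta,\eta)\Big],
\]
where
\begin{equation}\label{HN}
\mathcal H_N(\zeta,\eta)=\int du\oint\frac{dv}{2\pi i}\,\frac{e^{P_N(v)-P_N(u)}}{v-u}\,
\frac{(1+\eta v/N)^{N-1}}{(1+\zeta u/N)^{N+1}}
\end{equation}
and $P_N(u)=N[S(x)-S(c)+E_N(x)]$. Consequently eqs.~\eqref{det} and \eqref{cycles} hold for $\widehat X$, with $NH$ replaced by $\mathcal H_N$.

By \eqref{local} and \eqref{window}, $P_N\to P$ locally uniformly. To pass to the limit in \eqref{HN} we need a bound on the whole contours. Let $r$ be the distance to $c$, and put $\mu(r)=r^{m+1}$ for $r\le1$ and $\mu(r)=r^d$ for $r\ge1$. The construction in section 3 gives a constant $\kappa>0$ with
\[
\re[S-S(c)]\ge\kappa\mu(r)\ \text{ on }\Gamma,\qquad
\re[S-S(c)]\le-\kappa\mu(r)\ \text{ on }\Sigma .
\]
Expand $E_N$ in powers of $x-c$. For $r\le1$, the second condition in \eqref{window} controls the powers up to $m$ and the first controls the others. For $r\ge1$ the first condition controls them all. Thus
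\[
N|E_N(x)|\le M(1+|u|^m)\,\mathbf 1_{r\le1}+o(1)\,N\mu(r).
\]
Now $N\mu(r)=|\ell u|^{m+1}$ for $r\le1$, while $N\mu(r)\ge N|\eps|\,|u|$ for $r\ge1$, and $N|\eps|\to\infty$. Hence, on the contours and for large $N$,
\[
\big|e^{P_N(v)-P_N(u)}\big|\le M'e^{-|u|-|v|}.
\]

The contours meet only at $c$ and at non-zero angles, so $|u-v|\ge\kappa'(|u|+|v|)$. Each Taylor coefficient of the last factor in \eqref{HN} is a monomial in $u,v$ with a convergent coefficient. Parametrise the rescaled contours by arc length from the origin, which is uniformly comparable to $|u|$ and $|v|$. Dominated convergence then shows that $\mathcal H_N$ tends, coefficient by coefficient, to
\begin{equation}\label{Hlim}
\mathcal H(\zeta,\eta)=\int_{\gamma_\nu}du\int_{\tilde\gamma}\frac{dv}{2\pi i}\,
\frac{e^{P(v)+\eta v-P(u)-\zeta u}}{v-u}.
\end{equation}
Here we have reversed both orientations. With $\omega=e^{i\pi/(m+1)}$, the path $\gamma_\nu$ runs along rays from $\omega^{2\nu}\infty$ through $0$ to $+\infty$, and $\tilde\gamma$ from $\omega^{-1}\infty$ through $0$ to $\omega\infty$.

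Finally, expand $\tr X^n=\tr(c+N\eps\widehat X)^n$. For $n\ge2$ the term $Nc^n$ is $o(|N\eps|^n)$, because $m\ge2$. The averages of the terms with $\tr\widehat X^k$, $1\le k<n$, are also $o(|N\eps|^n)$. We have proved the following.

\begin{theorem}\label{t:dsl}
Suppose that $U$ has only one dominant root, of multiplicity $m\ge2$, that the ray has type $\nu$, and that \eqref{window} holds. Then all correlators $\langle\prod_i\tr\widehat X^{k_i}\rangle$, $k_i\ge1$, converge. Their limits are generated by eqs.~\eqref{det} and \eqref{cycles} with the kernel $(\zeta-\eta)^{-1}+\mathcal H(\zeta,\eta)$, and depend only on $m$, $\nu$ and $Q$. Moreover
\begin{equation}\label{Gn}
G_n=\delta_{n1}c+N^{n-1}\eps^n\big(h_n+o(1)\big),\qquad
\sum_{n\ge1}h_n\zeta^{n-1}=\mathcal H(\zeta,\zeta).
\end{equation}
\end{theorem}

By Proposition~\ref{p:examples} this applies at the critical point of every non-Gaussian model with non-negative weights, and at multi-critical points of every order.

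To compare with \cite{amz}, keep $V$ fixed, let $U=V/\alpha_c$, and put
\[
\alpha=\alpha_c\Big(1-\frac{cs}{N\eps}\Big).
\]
The window thus has width $N^{-m/(m+1)}$. Since $cU'(c)=1$, we get $Q(u)=-su$. Then $\mathcal H(\zeta,\zeta)=\mathcal F(s-\zeta)$, where $\mathcal F(s)=\mathcal H(0,0)$. Introduce the generalized Airy functions
\[
\mathcal A(s)=\int_{\tilde\gamma}\frac{dv}{2\pi i}\,e^{\frac{v^{m+1}}{m+1}-sv},\qquad
\mathcal B(s)=\int_{\gamma_\nu}du\,e^{-\frac{u^{m+1}}{m+1}+su}.
\]
Differentiation in $s$ cancels the denominator in \eqref{Hlim}. So does the substitution $(u,v)\to(\tau u,\tau v)$, followed by differentiation at $\tau=1$. The two operations give
\begin{equation}\label{F}
\mathcal F'=-\mathcal A\mathcal B,\qquad
\mathcal F=s\mathcal A\mathcal B-\sum_{k=0}^m(-1)^k\mathcal A^{(k)}\mathcal B^{(m-k)} .
\end{equation}
For $m=2$ one has $\mathcal A=\Ai$ and $\mathcal B=\pi(\Bi\mp i\Ai)$ for $\nu=1,2$, and
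\[
G_1=c+\ell N^{-1/3}\big(\mathcal A'\mathcal B'-s\mathcal A\mathcal B+o(1)\big).
\]

The planar scaling law is recovered as $s\to+\infty$. Rescale $u$ and $v$ by $s^{1/m}$, so that $P$ becomes $s^{1+1/m}P_*$ with $P_*(u)=u^{m+1}/(m+1)-u$. On $\gamma_\nu$, $\re P_*$ attains its minimum only at $u=1$. The path $\tilde\gamma$ can be moved to the curve $v=(1+i\tau)^{1/m}$. There $dP_*=-\tau\,d\tau/(mv^{m-1})$, so $\re P_*$ attains its maximum only at $v=1$. Laplace's method gives $\mathcal A\mathcal B\sim s^{1/m-1}/m$, uniformly in a narrow sector around the positive axis. Hence $\mathcal F(s)\sim-s^{1/m}$, and by Cauchy's formula this relation may be differentiated any number of times. Therefore
\[
h_n\sim-s^{\frac1m-n+1}f_n,\qquad \sum_{n\ge1}\frac{f_n}{p^{n}}=\frac1p\Big(1-\frac1p\Big)^{1/m},
\]
which is the scaling function found in section 3 of \cite{amz}.

\section{Discussion}

In the planar limit the model \eqref{model} has the critical exponents of branched polymers, as do bosonic and fermionic vector models \cite{ny,ssv}. The exact solution shows how the models are related at finite $N$. The two factors in eq.~\eqref{product} have the form of a bosonic and a fermionic vector integral. For real stable potentials a large $N$ limit can exist only if their exponential rates compensate each other.

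The product structure persists at the critical point. In a vector model the scaled observables are logarithmic derivatives of one Airy-type function and have poles at its zeros. Here $Z$ is constant, and the scaled susceptibility is proportional to the entire function $\mathcal A\mathcal B$.

Our asymptotic results concern moments of fixed order. Since the density \eqref{density} need not be positive, they do not imply convergence of the eigenvalue density itself, although the kernel $(-\partial_t)^Nq_s(t)$ is available for that question. We have also not computed the full expansion when several roots are dominant. It would be interesting to know whether the two-matrix model of \cite{amz}, which describes Ising spins on a polymer, has an equally explicit kernel.

\end{document}
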